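# When Noisy Classification Is Regression: Sharp Reductions Between Supervised Learning Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when classification with label noise is statistically the same problem as Gaussian regression with biased sampling. Suppose each of $n$ labels is flipped with a known, input-dependent probability between $(1-w)/2$ and $1/2$. Over classes of VC dimension at most $d$, where $d\ge2$, the worst-case Le Cam distance between the two problems is
$$\min\{1,\;w\,n^{1/2-1/(2d)}\}$$
up to universal constants. Nothing is assumed about smoothness or the input distribution. The upper bound also holds in the $L^1$-Risk distance of Mémoli, Vose and Williamson, applied to likelihoods. Below this threshold, label noise, sampling bias and sample size act only through a single measure on the input space. At the noise level $w=n^{-1/2}$, the reduction succeeds if and only if the VC dimension is finite. For each individual VC class, we determine up to logarithmic factors how closely the posteriors of the two problems can be coupled.

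**Keywords:** supervised learning, reductions, label noise, Risk distance, Le Cam distance, VC dimension

## 1. Introduction

Classification and regression have separate algorithms, lower bounds and intuitions. Gaussian regression is the better understood of the two, and one would like to borrow its results without proving them again. Real data also suffer from several defects at once: labels are wrong, some inputs are undersampled, and the sample is small.

This suggests two questions.

- **Question 1:** When can a noisy classification problem be exchanged for a regression problem, so that every procedure and every lower bound carries over?
- **Question 2:** Which combinations of noise, bias and sample size are interchangeable?

Mémoli, Vose and Williamson (2025) introduced the Risk distance in order to place such problems in a common space. Among their proposed research directions is a reduction from classification with severe label noise to regression with biased sampling. We construct such a reduction and find the noise level at which it stops working.

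### 1.1 Overview of our approach

Let $H$ be a class of functions $X\to\{-1,1\}$ containing an unknown target $h$. In the classification problem, $n$ inputs are drawn from a law $\mu$, and the label $h(x)$ is flipped with probability $\rho(x)$. To these data we attach the *information measure*
$$\nu(dx)=\frac n2\,(1-2\rho(x))\log\frac{1-\rho(x)}{\rho(x)}\;\mu(dx).\tag{1}$$
In the regression problem, $n$ inputs are drawn from the biased law $\nu/\nu(X)$. The response is $h(x)$ plus Gaussian noise of variance $n/\nu(X)$.

| Classification | Regression |
|---|---|
| Target classifier | Regression function |
| Overall level of label noise | Noise variance |
| Dependence of label noise on the input | Sampling bias |

We represent each noisy label as the side on which a drifting Brownian motion leaves an interval. The exit time reveals nothing about the true label. A sample of labels thus becomes a Gaussian signal whose coordinates are switched off at random times. At each instant we rotate this signal into line with a deterministic one. The error is controlled by a factorization norm of $H$, with no dependence on the number of hypotheses.

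The lower bounds use the fact that the log-likelihoods of classification lie on a lattice, while those of regression do not.

### 1.2 Previous approaches

- **Asymptotic equivalence.** Brown and Low (1996) and Nussbaum (1996) proved that regression and density estimation are asymptotically equivalent to Gaussian white noise. Grama and Nussbaum (1998) treated binary responses on an interval, for Hölder smoothness above $1/2$. Later results include Reiß (2008), Ray and Schmidt-Hieber (2018), and Jirak, Meister and Rohde (2026). All of these concern smooth function classes. We know of no earlier equivalence theorem for arbitrary VC classes.
- **Gaussian couplings.** Eldan, Mikulincer and Zhai (2020) run one martingale embedding per summand in parallel, and compare the square root of the total quadratic variation with that of its mean. We borrow this device. Their couplings, like those of Cattaneo, Masini and Underwood (2026) and Ruan (2026), concern one fixed law. A reduction must work under every target without knowing which one is true.
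- **Corrupted labels.** Van Rooyen and Williamson (2018) compare corruptions through upper and lower bounds on risk. We compare the entire output distributions of procedures.

We also use several known ideas. Stopping a log-likelihood at symmetric barriers is the test of Wald (1947). Grama and Neumann (2006) used Skorokhod embedding to prove an equivalence theorem, and Reiß (2008) used isometries to handle random designs. Localization by a preliminary estimate follows Nussbaum (1996). Lattice obstructions appear in Lovász, Spencer and Vesztergombi (1986) and in Zhai (2018).

### 1.3 Our contributions

Section 3 applies the Risk distance to likelihoods and compares the result with Le Cam's distance. Section 4 proves the reduction (Theorem 5), answers Question 2 below the threshold (Corollary 8), and treats unknown noise rates (Theorem 9).

Section 5 answers Question 1. Theorem 10 gives the exact order of the worst-case distance for all $n$, $w$ and $d\ge2$. Corollary 12 characterizes finite VC dimension by the success of the reduction. Theorem 14 identifies the quantity that governs an individual class.

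The noise must be severe, but the range covered is substantial. The level $w\asymp n^{-1/2}$ is that of the hardest instances of agnostic learning (Massart and Nédélec, 2006). The reduction holds up to a factor $n^{1/(2d)}$ beyond it, so the total information $nw^2$ may grow polynomially.

## 2. Background

### 2.1 Preliminary Notation

The letters $C$ and $c$ denote positive universal constants that may change from line to line. We put $l_n=\log(en)$. We write $d_{\rm TV}$ for total variation distance, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. All spaces are Polish, all functions are measurable, and the input space $X$ is infinite.

### 2.2 Problems and Experiments

A *problem* is a tuple $(X,Y,\eta,\ell,H)$, where $\eta$ is a law on $X\times Y$, $\ell$ is a loss, and $H$ is a set of predictors. Write $\ell_h(x,y)=\ell(h(x),y)$. A *weighted problem* also carries a prior $\lambda$ on $H$. The *$L^1$-Risk distance* of Mémoli, Vose and Williamson (2025) is
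$$d_{{\rm R},1}=\inf_{\chi,\gamma}\iint|\ell_h(z)-\ell'_{h'}(z')|\,\gamma(dz\times dz')\,\chi(dh\times dh'),$$
where $\gamma$ couples the two joint laws and $\chi$ couples the two priors.

An *experiment* is a family $E=(P_h)_{h\in H}$ of laws on a space $\Omega$, with $H$ finite. Its *deficiency* with respect to $F=(Q_h)_{h\in H}$ is
$$\inf_K\max_h d_{\rm TV}(P_hK,Q_h),$$
where $K$ ranges over Markov kernels. The *Le Cam distance* $\Delta(E,F)$ is the larger of the two deficiencies (Le Cam and Yang, 2000). If $\Delta(E,F)<\varepsilon$, every procedure for one experiment has a counterpart for the other whose output law is within $\varepsilon$ under every $h$.

Given vectors $\theta_h$ in a Hilbert space, the *Gaussian shift with means $\theta_h$* observes $\theta_h+g$. Here $g$ is standard Gaussian on a finite-dimensional subspace containing the means. Up to equivalence, this experiment depends only on the distances between the means.

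### 2.3 The Factorization Norm

For a real matrix $V$, put
$$\gamma_2(V)=\max\{\|\operatorname{diag}(p)\,V\operatorname{diag}(q)\|_*:\ \|p\|_2=\|q\|_2=1\}.$$
This is the dual formula for the usual factorization norm (Lee, Shraibman and Špalek, 2008). It is a norm, and it lies between the largest absolute entry and the largest Euclidean norm of a row. It does not increase when rows or columns are deleted, or multiplied by scalars in $[-1,1]$.

We use two published results.

- **Determinant bound** (Matoušek, Nikolov and Talwar, 2020). A nonzero matrix $V$ with at most $n$ columns has a square submatrix $B$, of some order $m$, with $|\det B|^{1/m}\ge c\,\gamma_2(V)/l_n$.
- **Packing bound** (Haussler, 1995). For every probability measure $\mu$ and $0<\varepsilon\le1$, a class of sets of VC dimension at most $d$, where $d\ge1$, has an $\varepsilon$-net in $L^1(\mu)$ of size at most $(30/\varepsilon)^d$.

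The exponent in the next lemma is the one in the discrepancy bound of Matoušek (1995).

**Lemma 1.** *Let $V$ have $m$ columns and entries in $\{0,1\}$ or in $\{-1,1\}$. If its rows have VC dimension at most $d$, where $d\ge2$, then $\gamma_2(V)\le Cm^{1/2-1/(2d)}$.*

*Proof.* Fix unit vectors $p,q$, and let $s_1\ge s_2\ge\cdots$ be the singular values of $\operatorname{diag}(p)V\operatorname{diag}(q)$. Give column $j$ probability $q_j^2$. For each $r\ge1$, the rows have a $Cr^{-1/d}$-net of size at most $r$. Replacing each row by its nearest net point gives a matrix of rank at most $r$, so $\sum_{j>r}s_j^2\le Cr^{-1/d}$. Together with $s_1\le1$, this gives $s_j\le Cj^{-1/2-1/(2d)}$. Sum over $j\le m$. ∎

## 3. The Risk Distance Between Likelihood Problems

With their usual losses, our two problems are far apart in the Risk distance, because their Bayes risks are very different. Their resemblance lies in the evidence that a whole sample provides about the target. We therefore apply the Risk distance to that evidence.

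**Definition 2.** Let $E=(P_h)$ be an experiment, $\lambda$ a prior, and $P_\lambda=\sum_h\lambda_hP_h$. The *likelihood problem* of $(E,\lambda)$ has input space $\Omega$, response space $\mathbb R$, joint law $P_\lambda\otimes\delta_0$ and loss $|y-y'|$. Its predictors are the functions $dP_h/dP_\lambda$ with $\lambda_h>0$, weighted by $\lambda$.

For a second experiment $F=(Q_h)$, define
$$D_\lambda(E,F)=\inf_\gamma\int\sum_h\lambda_h\Big|\frac{dP_h}{dP_\lambda}(\omega)-\frac{dQ_h}{dQ_\lambda}(\omega')\Big|\,\gamma(d\omega\times d\omega'),$$
where $\gamma$ couples $P_\lambda$ and $Q_\lambda$. Put $D(E,F)=\sup_\lambda D_\lambda(E,F)$.

Thus $D_\lambda$ is the $L^1$-Risk distance between the likelihood problems, except that each hypothesis must be matched with itself. In particular $d_{{\rm R},1}\le D_\lambda$.

The number $\lambda_h\,dP_h/dP_\lambda$ is the posterior probability of $h$. So $D_\lambda$ is also the Wasserstein distance, with $\ell^1$ cost, between the laws of the two posteriors. It satisfies the triangle inequality and is unchanged by passing to a sufficient statistic.

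**Lemma 3.** *If two laws of a pair $(h,\omega)$ on $H\times\Omega$ are within total variation $t$, then the laws of their posteriors are within Wasserstein distance $6t$.*

*Proof.* Let $p(h,\omega)$ and $q(h,\omega)$ be the joint densities, with marginals $p(\omega)$ and $q(\omega)$. Couple the marginals maximally. The observations differ with probability at most $t$, which costs at most $2t$. The remaining cost is
$$\int\min(p,q)\sum_h\Big|\frac{p(h,\cdot)}p-\frac{q(h,\cdot)}q\Big|\le\int\sum_h|p(h,\cdot)-q(h,\cdot)|+\int|p-q|\le4t.\qquad∎$$

**Theorem 4 (Comparison with Le Cam's Distance).** *For any two experiments indexed by $H$,*
$$2\Delta\le D\le C\sqrt{\Delta\log(e|H|/\Delta)}.$$

The first inequality is a form of Le Cam's coupling lemma. The proof is in Appendix A.1.

## 4. Reducing Classification to Regression

### 4.1 Three Experiments

Fix a finite class $H$ of functions $X\to\{-1,1\}$, a law $\mu$, and a number $0<w\le1/2$. Let $\rho$ be a noise rate with $0\le1-2\rho(x)\le w$ for all $x$, and put $\beta=\operatorname{artanh}(1-2\rho)$. Then $0\le\beta\le2w$, and the measure (1) is $\nu=n\beta\tanh(\beta)\,\mu$. Assume $\nu\ne0$ and put $\sigma^2=n/\nu(X)$.

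- **Classification $\mathsf C$.** Observe $n$ independent pairs $(X_i,Y_i)$, where $X_i\sim\mu$ and $Y_i$ is $h(X_i)$ flipped with probability $\rho(X_i)$.
- **Biased regression $\mathsf R$.** Observe $n$ independent pairs $(X_i',Y_i')$, where $X_i'\sim\nu/\nu(X)$ and $Y_i'=h(X_i')+\sigma g_i$, with independent standard Gaussians $g_i$.
- **White noise $\mathsf W$.** Observe the Gaussian shift with means $h\in L^2(\nu)$.

Let $\gamma_H(n)$ be the largest value of $\gamma_2\big((h(x_i))_{h,i}\big)$ over $x_1,\dots,x_n\in X$.

**Theorem 5 (Reduction).** *For every $H$, $\mu$ and $\rho$ as above,*
$$D(\mathsf C,\mathsf W)+D(\mathsf R,\mathsf W)\le Cw\,\gamma_H(n)\sqrt{l_n}.$$
*If $H$ has VC dimension at most $d$, where $d\ge2$, then*
$$D(\mathsf C,\mathsf W)+D(\mathsf R,\mathsf W)\le Cw\,n^{1/2-1/(2d)}.$$

By Section 3, the same bounds hold for $\Delta(\mathsf C,\mathsf R)$. They also hold for the $L^1$-Risk distance between the two likelihood problems, under every prior.

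### 4.2 Aligning Random Signals

The proof rests on a concentration inequality that involves no dimension.

**Lemma 6.** *Let $V$ be a random $H\times n$ matrix with independent bounded columns. For a prior $\lambda$, put $M=\operatorname{diag}(\sqrt\lambda)V$ and $A=MM^\top$. Then*
$$\mathbb E\|A^{1/2}-(\mathbb EA)^{1/2}\|_F^2\le2\,\mathbb E\,\gamma_2(V)^2.$$

*Proof.* Let $S=\mathbb EA^{1/2}$. The square root is operator concave, so $0\preceq S\preceq(\mathbb EA)^{1/2}$. The left side of the claim is therefore
$$2\operatorname{tr}\mathbb EA-2\operatorname{tr}\big(S(\mathbb EA)^{1/2}\big)\le2\operatorname{tr}\mathbb EA-2\operatorname{tr}S^2=2\,\mathbb E\|A^{1/2}-S\|_F^2.$$
Let $M_i$ be $M$ with column $i$ set to zero, and put $A_i=M_iM_i^\top$. The Efron–Stein inequality, applied entrywise, bounds the last expression by $2\sum_i\mathbb E\|A^{1/2}-A_i^{1/2}\|_F^2$.

Choose $O$ of operator norm at most one with $\langle O,M\rangle=\|M\|_*$. Let $c_i$ be the inner product of the $i$th columns of $O$ and $M$. The square root is operator monotone, so $A^{1/2}-A_i^{1/2}\succeq0$. Hence
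$$\|A^{1/2}-A_i^{1/2}\|_F\le\operatorname{tr}(A^{1/2}-A_i^{1/2})=\|M\|_*-\|M_i\|_*\le\langle O,M-M_i\rangle=c_i.$$
For every unit vector $q$ we have $\sum_iq_ic_i=\langle O,M\operatorname{diag}(q)\rangle\le\gamma_2(V)$. Thus $\sum_ic_i^2\le\gamma_2(V)^2$. ∎

Let $\mathsf T_0$ be the law of the time $\tau$ at which standard Brownian motion leaves $(-1,1)$. Recall that $\mathbb Ee^{-s^2\tau/2}=1/\cosh s$ and that $\mathbb Ee^\tau<\infty$. For $|s|\le1$, define
$$\mathsf T_s(dt)=\cosh(s)\,e^{-s^2t/2}\,\mathsf T_0(dt).$$
This law depends only on $|s|$. Its mean is $\tanh(s)/s$, read as $1$ at $s=0$, and $\mathsf T_s[t,\infty)\le Ce^{-t}$.

**Proposition 7.** *Let $\theta_h$, for $h\in H$, and $\theta_\circ$ be arbitrary functions $X\to[-1,1]$, and let $\beta:X\to[0,1]$ be arbitrary. Under $\mathbb E_*$, let $(X_i,\tau_i)$ be independent pairs with $X_i\sim\mu$ and, given $X_i$, $\tau_i\sim\mathsf T_{\beta(X_i)}$. Put*
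$$V_t=\big((\theta_h-\theta_\circ)(X_i)\,1_{t\le\tau_i}\big)_{h\in H,\,i\le n},\qquad\zeta=\sqrt n\,\max_h\|\theta_h^2-\beta^2\|_{L^2(\mu)}.$$

*(i) Let $E$ observe $n$ independent pairs with $X_i\sim\mu$ and $\Pr(Y_i=y\mid X_i)\propto e^{y\theta_h(X_i)}$ for $y=\pm1$. Let $G$ be the Gaussian shift with means $\theta_h\in L^2\big(n\frac{\tanh\beta}\beta\mu\big)$. Then*
$$D(E,G)^2\le C\int_0^\infty\mathbb E_*\gamma_2(V_t)^2\,dt+C\zeta.$$

*(ii) Let $E'$ observe $n$ independent pairs with $X_i\sim\mu$ and $Y_i=\theta_h(X_i)+g_i$. Let $G'$ be the Gaussian shift with means $\theta_h\in L^2(n\mu)$. Then $D(E',G')^2\le C\,\mathbb E_*\gamma_2(V_0)^2$.*

The proof is in Appendix A.2.

*Proof of Theorem 5.* Take $\theta_\circ=0$. Apply part (i) with $\theta_h=\beta h$, for which $E=\mathsf C$ and $\zeta=0$. Apply part (ii) with $\theta_h=h/\sigma$ and input law $\nu/\nu(X)$, for which $E'$ is a rescaling of $\mathsf R$. Both Gaussian shifts have Gram matrix $\int hh'\,d\nu$, so both are equivalent to $\mathsf W$.

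In each case $V_t$ is a sign matrix of $H$ whose columns have been multiplied by numbers in $[0,2w]$. It vanishes for $t>\max_i\tau_i$, and $\mathbb E_*\max_i\tau_i\le Cl_n$. This gives the first bound.

The expected number of nonzero columns of $V_t$ is at most $Cne^{-t}$. Lemma 1 and Jensen's inequality give
$$\mathbb E_*\gamma_2(V_t)^2\le Cw^2(ne^{-t})^{1-1/d}.$$
Since $1-1/d\ge1/2$, integration gives the second bound. ∎

### 4.3 Interchangeable Corruptions

The experiment $\mathsf W$ depends on $(n,\mu,\rho)$ only through $\nu$. The triangle inequality therefore answers Question 2.

**Corollary 8.** *Let $H$ have VC dimension at most $d$, where $d\ge2$. If two classification experiments with parameters $(n_j,\mu_j,\rho_j,w_j)$, $j=1,2$, have the same information measure, then*
$$\Delta(\mathsf C_1,\mathsf C_2)\le C\sum_{j=1}^2w_j\,n_j^{1/2-1/(2d)}.$$

When the right side is small, extra noise in a region is interchangeable with undersampling that region. This holds for estimation, testing and confidence sets alike.

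### 4.4 Unknown Noise

The reduction also applies when the noise is part of the unknown parameter. The regression function is then half the log-odds of the label.

**Theorem 9.** *Let $(\theta_h)$ be a finite family of functions $X\to[-w,w]$. Suppose that for each $t$, the sets $\{\theta_h>t\}$ other than $\emptyset$ and $X$ form a class of VC dimension at most $d$, where $d\ge2$. Then the experiments $E$ and $E'$ of Proposition 7 satisfy*
$$D(E,E')\le Cw\,n^{1/2-1/(2d)}.$$

*Proof.* Apply both parts of Proposition 7 with $\beta=0$ and $\theta_\circ=-w$, so that $G=G'$. We have $\theta_h-\theta_\circ=\int_{-w}^w1_{\theta_h>t}\,dt$. Constant rows add at most one to the factorization norm of a $0/1$ matrix. Lemma 1 and the triangle inequality therefore bound $\gamma_2$ on any $m$ points by $Cw\,m^{1/2-1/(2d)}$. Integrate as in the proof of Theorem 5, and note that $\sqrt\zeta\le wn^{1/4}\le wn^{1/2-1/(2d)}$. ∎

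For example, Theorem 9 covers a VC class whose positive and negative labels are flipped at two different unknown rates close to $1/2$.

## 5. Limits of the Reduction

For a possibly infinite class $H$, let $\Delta_H(n,w)$ and $D_H(n,w)$ be the suprema of $\Delta(\mathsf C,\mathsf R)$ and $D(\mathsf C,\mathsf R)$. The suprema run over all finite subclasses of $H$ and all $\mu,\rho$ allowed in Section 4.1.

### 5.1 The Sharp Threshold

**Theorem 10 (Sharp Threshold).** *For all $n\ge1$, $d\ge2$ and $0<w\le1/2$,*
$$c\min\{1,wn^{1/2-1/(2d)}\}\le\sup_{{\rm VC}(H)\le d}\Delta_H(n,w)\le\sup_{{\rm VC}(H)\le d}D_H(n,w)\le C\min\{1,wn^{1/2-1/(2d)}\}.$$
*In particular, $\mathsf C$ and $\mathsf R$ are asymptotically equivalent, uniformly over classes of VC dimension at most $d$, if and only if $w=o(n^{-1/2+1/(2d)})$.*

Given $h_0\in H$ and points $x_1,\dots,x_m$, the *disagreement vector* of $h$ is $s_h=(1_{h(x_j)\ne h_0(x_j)})_{j\le m}$. The following obstruction is proved in Appendix A.3.

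**Lemma 11.** *Let $x_1,\dots,x_m$ be distinct, with $m\le n$, and let $k\ge1$. Suppose a finitely supported prior $\lambda$ on $H$ charges only hypotheses whose disagreement vectors have at most $k$ ones, and that*
$$\sum_h\lambda_hs_hs_h^\top\succeq\frac k{4m}I.$$
*Then $\Delta_H(n,w)\ge c\min\{1,w\sqrt k\}$.*

*Proof of Theorem 10.* The last two inequalities follow from Theorems 4 and 5 and from $D\le2$.

For the first, choose a power of two $q\ge2$ with $n^{1/d}\le q\le2n^{1/d}$. Put $k=\max\{1,\lfloor n/q\rfloor\}$, so that $n^{1-1/d}/4\le k\le q^{d-1}$. Choose $S\subseteq\mathbb F_q^{d-1}$ of size $k$ and $T\subseteq\mathbb F_q$ of size $q/2$. Identify $S\times T$ with $m=kq/2\le n$ points of $X$.

Let $H$ consist of $h_0\equiv1$ and one hypothesis for each affine map $\mathbb F_q^{d-1}\to\mathbb F_q$. That hypothesis equals $-1$ exactly on the part of the map's graph lying in $S\times T$, which has at most $k$ points.

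Graphs are affine hyperplanes in $\mathbb F_q^d$. If $d+1$ points were shattered, each would lie outside the affine hull of the others, so they would be affinely independent. No hyperplane could then contain them all. Hence ${\rm VC}(H)\le d$.

Let $\lambda$ be uniform on the affine maps. The values of a random affine map at two distinct points are independent and uniform. The covariance matrix of $s_h$ is therefore block diagonal, with blocks $q^{-1}I-q^{-2}\mathbf 1\mathbf 1^\top$ of order $q/2$. Its least eigenvalue is $1/(2q)=k/(4m)$. Lemma 11 now applies. ∎

### 5.2 A Characterization of Learnability

Finite VC dimension is the classical criterion for PAC learnability. It is also the criterion for our reduction.

**Corollary 12.** *Fix $a>0$. A class $H$ has finite VC dimension if and only if $\Delta_H(n,a/\sqrt n)\to0$.*

*Proof.* If the VC dimension is finite, Theorem 10 gives the rate $O(n^{-1/(2d)})$. Otherwise, choose $n$ shattered points and a prior under which $s_h$ is uniform on $\{0,1\}^n$. Lemma 11 with $m=k=n$ gives $\Delta_H(n,a/\sqrt n)\ge c\min\{1,a\}$. ∎

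### 5.3 Individual Classes

A particular class may tolerate far milder noise than Theorem 10 requires. What matters is the structure of those hypotheses that the data cannot tell apart.

**Definition 13.** A *disagreement matrix* of $H$ has as its rows the vectors $s_h$ of finitely many hypotheses, for a common $h_0\in H$ and common points $x_1,\dots,x_m$. Let $k(V)$ be the largest number of ones in a row of $V$. The *local factorization norm* of $H$ is
$$\kappa_H(n,w)=\sup_V\ \gamma_2(V)\,\min\{w,\,k(V)^{-1/2}\},$$
where $V$ ranges over nonzero disagreement matrices with at most $n$ columns.

If $H$ contains at least two functions, then $w\le\kappa_H(n,w)\le1$.

**Theorem 14 (Individual Classes).** *For every class $H$ of finite VC dimension $d\ge1$,*
$$c\,l_n^{-3}\,\kappa_H(n,w)\le D_H(n,w)\le C\sqrt d\;l_n^2\,\kappa_H(n,w).$$
*Moreover, along any sequence $w_n$, the distance $\Delta_H(n,w_n)$ is $O(n^{-a})$ for some $a>0$ if and only if $\kappa_H(n,w_n)$ is $O(n^{-b})$ for some $b>0$.*

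The proof is in Appendix A.3.

**Example 15 (Linear Classification in the Plane).** Let $H$ consist of the linear classifiers on $\mathbb R^2$. On a finite sample we may assume that no decision boundary meets a sample point. A projective map sending the boundary of $h_0$ to infinity then turns each disagreement set into a half-plane.

Har-Peled and Sharir (2011) show that any $n$ planar points can be two-colored so that each half-plane containing $k$ of them has discrepancy $O(k^{1/4}l_n)$. Matoušek, Nikolov and Talwar (2020) show that $\gamma_2$ is at most $Cl_n$ times the hereditary discrepancy. Hence $\gamma_2(V)\le Ck(V)^{1/4}l_n^2$ for every disagreement matrix. Theorem 14 gives
$$D_H(n,w)\le C\sqrt w\;l_n^4.$$
So the reduction holds for every input law as soon as $w=o(\log^{-8}n)$.

## 6. Discussion

For severely noisy labels, the reduction proposed by Mémoli, Vose and Williamson exists for every VC class. It runs in both directions and approximately preserves the output law of every procedure. The bounded VC dimension plays the part that smoothness plays in classical equivalence theorems.

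Three questions remain open.

- *Computation.* Our kernels are assembled from prior-dependent rotations by a minimax argument. We do not show that they can be implemented efficiently.
- *The Le Cam distance of an individual class.* Theorem 14 determines $D_H$ up to logarithms. It places $\Delta_H$ only between $\kappa_H^2$ and $\kappa_H$, again up to logarithms.
- *Relabeling hypotheses.* Our lower bounds concern $\Delta$ and $D$, which match each hypothesis with itself. We do not know whether the extra freedom in $d_{{\rm R},1}$ can move the threshold.

## Appendix A. Relegated Proofs

### A.1 Proofs from Section 3

*Proof of Theorem 4.* Fix $\lambda$ and a coupling $\gamma$ of $P_\lambda$ and $Q_\lambda$. Disintegrate $\gamma$ into a kernel $K$. Then $P_hK$ and $Q_h$ are the second marginals of $\frac{dP_h}{dP_\lambda}\gamma$ and $\frac{dQ_h}{dQ_\lambda}\gamma$. Consequently
$$\inf_K\sum_h\lambda_h\,d_{\rm TV}(P_hK,Q_h)\le D_\lambda/2.$$
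The vectors that dominate $(d_{\rm TV}(P_hK,Q_h))_h$ for some $K$ form a convex subset of $\mathbb R^H$. By the minimax theorem, the supremum of the left side over $\lambda$ is the deficiency. Exchanging $E$ and $F$ proves $2\Delta\le D$.

For the other inequality we may assume $\Delta<t<1/12$. Choose kernels $K$ from $E$ to $F$ and $K'$ from $F$ to $E$, each with error at most $t$. Draw $h\sim\lambda$ and $\omega_0\sim P_h$. Apply $K$ to get $\omega_1$, and then $K'$ to get $\omega_2$. Let $\pi_j$ be the posterior given $\omega_j$.

By Lemma 3, the laws of $\pi_0$ and $\pi_2$ are within Wasserstein distance $12t$. Shannon entropy has the concave $\ell^1$ modulus of continuity $Cs\log(e|H|/s)$. Pinsker's inequality and data processing give
$$\tfrac12\mathbb E\|\pi_0-\pi_1\|_1^2\le\operatorname{Ent}(h|\omega_1)-\operatorname{Ent}(h|\omega_0)\le\operatorname{Ent}(h|\omega_2)-\operatorname{Ent}(h|\omega_0)\le Ct\log(e|H|/t).$$
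By Lemma 3 again, the law of $\pi_1$ is within $6t$ of the posterior law of $F$. Let $t\downarrow\Delta$. ∎

### A.2 Proofs from Section 4

*Proof of Proposition 7.* Fix a prior $\lambda$ and discard the hypotheses of weight zero. Put $N=n+|H|$. We regard vectors in $\mathbb R^n$ or $\mathbb R^H$ as vectors in $\mathbb R^N$ by appending zeros.

**Step 1: Labels as exit points.** Under a reference law, let $X_1,\dots,X_n$ be independent with law $\mu$, and let $Z$ be an independent Brownian motion in $\mathbb R^N$. The inputs are known at time zero. For $i\le n$, let $\tau_i$ be the exit time of $Z^i$ from $(-1,1)$, and put $Y_i=Z^i_{\tau_i}$. By symmetry, $Y_i$ is a uniform sign independent of $\tau_i$.

For $\theta:X\to[-1,1]$, write $\theta_i=\theta(X_i)$ and let $P_\theta$ have density
$$\prod_{i\le n}e^{\theta_iY_i-\theta_i^2\tau_i/2}=\prod_{i\le n}\frac{e^{\theta_iY_i}}{\cosh\theta_i}\cdot\prod_{i\le n}\cosh(\theta_i)\,e^{-\theta_i^2\tau_i/2}.\tag{2}$$
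This is the terminal value of a bounded exponential martingale. By Girsanov's theorem, under $P_\theta$ the coordinate $Z^i$ has drift $\theta_i1_{t\le\tau_i}$ for $i\le n$, and no drift for $i>n$. Write $P_h$ and $P_\circ$ for the laws given by $\theta_h$ and $\theta_\circ$.

By (2), the triples $(X_i,Y_i,\tau_i)$ are sufficient for $(P_h)$. Given the inputs, the labels have the law prescribed by $E$. The times are independent of the labels and of each other, with laws $\mathsf T_{\theta_h(X_i)}$. Replacing these laws by $\mathsf T_{\beta(X_i)}$ makes the times uninformative, and so gives an experiment with the same posteriors as $E$.

The laws $\mathsf T_s$ form an exponential family in $s^2$ with bounded variance. Hence $\operatorname{KL}(\mathsf T_s\|\mathsf T_b)\le C(s^2-b^2)^2$. By Pinsker's inequality, the replacement changes the law of the triples by at most $C\zeta$ in total variation. Lemma 3 gives
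$$D_\lambda\big(E,(P_h)\big)\le C\zeta.\tag{3}$$

**Step 2: Rotation.** Let $v_h(t)$ be row $h$ of $V_t$. Let $A_t$ be the Gram matrix of the vectors $\sqrt{\lambda_h}\,v_h(t)$. The columns of $A_t^{1/2}$ have the same Gram matrix. So there is an orthogonal $N\times N$ matrix $U_t$ taking $\sqrt{\lambda_h}\,v_h(t)$ to column $h$ of $A_t^{1/2}$, for every $h$. By Gram–Schmidt orthogonalization we may take $U_t$ to be a Borel function of $V_t$, and hence predictable.

Define deterministic vectors $u_h(t)$ by letting $\sqrt{\lambda_h}\,u_h(t)$ be column $h$ of $(\mathbb E_*A_t)^{1/2}$. Put
$$J_h=\int_0^\infty\|U_tv_h(t)-u_h(t)\|_2^2\,dt.$$
This is a function of the inputs and exit times alone. By Lemma 6,
$$\sum_h\lambda_h\,\mathbb E_*J_h=\int_0^\infty\mathbb E_*\|A_t^{1/2}-(\mathbb E_*A_t)^{1/2}\|_F^2\,dt\le2\int_0^\infty\mathbb E_*\gamma_2(V_t)^2\,dt.\tag{4}$$

**Step 3: A Gaussian shift on the same space.** Let $Z^\circ$ be $Z$ minus its accumulated drift under $P_\circ$, and put $W_t=\int_0^tU_s\,dZ^\circ_s$. By Lévy's characterization, $W$ is a Brownian motion under $P_\circ$. Since $U_t$ is orthogonal,
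$$\frac{dP_h}{dP_\circ}=\exp\Big(\int_0^\infty U_tv_h(t)\cdot dW_t-\frac12\int_0^\infty\|U_tv_h(t)\|_2^2\,dt\Big).$$
Define $Q_h$ by the same formula, with $u_h(t)$ in place of $U_tv_h(t)$. Under $P_\circ$, the integrals $\int u_h\cdot dW$ are jointly centered Gaussian, with covariance
$$\int_0^\infty\mathbb E_*\langle v_h(t),v_{h'}(t)\rangle\,dt=n\int(\theta_h-\theta_\circ)(\theta_{h'}-\theta_\circ)\frac{\tanh\beta}\beta\,d\mu.$$
So $(Q_h)$ has the likelihood process of the Gaussian shift with means $\theta_h-\theta_\circ$. It therefore has the same posterior law as $G$.

**Step 4: Comparison.** Under $P_h$, the process $W$ has drift $U_tv_h(t)$. Hence
$$\log\frac{dP_h}{dQ_h}=M_h+J_h/2,$$
where $M_h$ is the terminal value of a continuous martingale with total quadratic variation $J_h$. Stopping this martingale when its quadratic variation reaches one shows that $\mathbb E_{P_h}[|M_h|1_{J_h<1}]\le(\mathbb E_{P_h}\min\{1,J_h\})^{1/2}$. Therefore
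$$d_{\rm TV}(P_h,Q_h)=\mathbb E_{P_h}\big(1-e^{-M_h-J_h/2}\big)_+\le\mathbb E_{P_h}\min\{1,|M_h|+J_h/2\}\le2\big(\mathbb E_{P_h}\min\{1,J_h\}\big)^{1/2}.$$
By Step 1, $\mathbb E_{P_h}\min\{1,J_h\}\le\mathbb E_*J_h+C\zeta$. Average over $\lambda$, and apply Jensen's inequality, (4) and Lemma 3. Since $D\le2$ we may assume $\zeta\le1$, so (3) is absorbed into the bound. This proves (i).

For (ii), one rotation suffices. Subtract $\theta_\circ(X_i)$ from each response, append independent standard Gaussians, and apply $U_0$. This does not change the posterior. Given the inputs, the result has law $\mathcal N(U_0v_h(0),I)$.

That law is within total variation $\|U_0v_h(0)-u_h(0)\|_2$ of $\mathcal N(u_h(0),I)$. Observing the latter together with independent inputs is equivalent to $G'$. Lemmas 6 and 3 finish the proof. ∎

### A.3 Proofs from Section 5

**A common construction.** Both lower bounds use the following instance. Take distinct points $x_1,\dots,x_m$ with $m\le n$. Take a finite subclass containing $h_0$ whose disagreement vectors have at most $k$ ones. Fix a number $0<\beta\le w$ such that $\varepsilon:=\beta\sqrt k\le1/8$.

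Give each $x_j$ mass $1/n$ and noise rate $(1-\tanh\beta)/2$. Put the remaining mass on one further point with noise rate $1/2$. The regression inputs are then uniform on $x_1,\dots,x_m$, and $\sigma^{-2}=(m/n)\beta\tanh\beta$.

Write $\mathsf C=(P_h)$ and $\mathsf R=(Q_h)$, and let $P_0,Q_0$ be the laws under $h_0$. The likelihood ratios are exactly
$$L_h=\frac{dP_h}{dP_0}=e^{2\beta\langle s_h,\xi\rangle},\qquad L'_h=\frac{dQ_h}{dQ_0}=e^{2\beta\langle s_h,\xi'\rangle},\tag{5}$$
where
$$\xi_j=-h_0(x_j)\sum_{i:X_i=x_j}Y_i,\qquad\xi'_j=-\frac{h_0(x_j)}{\beta\sigma^2}\sum_{i:X'_i=x_j}Y'_i.$$
Note that $\xi\in\mathbb Z^m$.

Let $N_j$ count the regression inputs equal to $x_j$. Given the inputs, the $\xi'_j$ are independent Gaussians with variances $\frac{\tanh\beta}\beta\cdot\frac{mN_j}n$. If $N_j\ge n/(2m)$, this variance is at least $0.4$. Poisson summation then gives
$$\text{the conditional density of }\xi_j'\bmod1\text{ is at most }2.\tag{6}$$

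Let $|s_h|$ be the number of ones in $s_h$. Under $P_0$ and $Q_0$, for every real $u$,
$$\mathbb EL_h^u=\Big(1+\frac{|s_h|}n\Big[\frac{\cosh((1-2u)\beta)}{\cosh\beta}-1\Big]\Big)^n,\qquad\mathbb E(L'_h)^u=\Big(1+\frac{|s_h|}m\big[e^{2u(u-1)/\sigma^2}-1\big]\Big)^n.\tag{7}$$
For $u=\pm1/\varepsilon$ we have $|u|\beta\le1$, so both expressions are at most $\exp(Cku^2\beta^2)\le C$. Thus, for $L=L_h$ or $L=L_h'$ and for $0<t\le1/2$,
$$\|\log L\|_4+\|L-1\|_4\le C\varepsilon,\qquad\Pr(|L-1|>t)\le Ce^{-t/(2\varepsilon)}.\tag{8}$$

*Proof of Lemma 11.* Use the common construction, and let $\delta>\Delta(\mathsf C,\mathsf R)$. We first find a coupling $\gamma$ of $P_0$ and $Q_0$ such that, for all $h$ and all $0<t\le1/2$,
$$\mathbb E_\gamma(\log L_h-\log L_h')^2\le Ct\delta+C\varepsilon^2e^{-t/(4\varepsilon)}.\tag{9}$$

By (7) with $u=2$, either $\mathbb E(L_h')^2\le\mathbb EL_h^2$ for all $h$, or the reverse holds for all $h$. The proof of (9) is symmetric in the two experiments, so assume the former.

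Choose a kernel $K$ from $\mathsf R$ to $\mathsf C$ with error at most $\delta$. Let $\Gamma$ be the joint law of an observation from $Q_0$ and its image under $K$. Gluing $\Gamma$ to a maximal coupling of $Q_0K$ and $P_0$ gives a coupling $\gamma$ of $Q_0$ and $P_0$ with $d_{\rm TV}(\gamma,\Gamma)\le\delta$.

Fix $h$. Put $F=L_h-1$ and $F'=L_h'-1$, and let $f$ be $F$ clipped to $[-t,t]$. Then
$$\mathbb E_\Gamma[F'f]=\int f\,d(Q_hK-Q_0K)\ge\mathbb E_{P_0}[Ff]-4t\delta\ge\mathbb E_{P_0}f^2-4t\delta.$$
We also have $\mathbb E_\Gamma f^2\le\mathbb E_{P_0}f^2+t^2\delta$ and $\mathbb E_\Gamma(F')^2\le\mathbb E_{P_0}F^2$. Expanding the square gives
$$\mathbb E_\Gamma(F'-f)^2\le\mathbb E_{P_0}[F^21_{|F|>t}]+9t\delta.$$

On the event $\{|F|\le t,\ |F'|\le t\}$ we have $|\log L_h-\log L_h'|\le2|F'-f|\le4t$. Passing from $\Gamma$ to $\gamma$ on this event costs at most $16t^2\delta$. By (8) and the Cauchy–Schwarz inequality, the complementary event contributes at most $C\varepsilon^2e^{-t/(4\varepsilon)}$ under $\gamma$. The same bound holds for $\mathbb E_{P_0}[F^21_{|F|>t}]$. This proves (9).

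In the other direction, (5) and the hypothesis on $\lambda$ give
$$\sum_h\lambda_h(\log L_h-\log L_h')^2\ge\frac{\varepsilon^2}m\sum_j\operatorname{dist}(\xi'_j,\mathbb Z)^2.$$
Each $N_j$ is binomial with mean $n/m\ge1$. The Paley–Zygmund inequality gives $\Pr(N_j\ge n/(2m))\ge1/8$. By (6), the right side therefore has expectation at least $c\varepsilon^2$.

Take $t=M\varepsilon$, where $M\ge4$ is a universal constant so large that the last term of (9) is at most half of this lower bound. Choose $\beta=\min\{w,1/(2M\sqrt k)\}$, which ensures $t\le1/2$ and $\varepsilon\le1/8$. Then (9) yields $\delta\ge c\varepsilon\ge c'\min\{1,w\sqrt k\}$. ∎

*Proof of Theorem 14.* Write $\kappa=\kappa_H(n,w)$.

**Lower bound.** Let $V$ be a nonzero disagreement matrix with at most $n$ columns, and put $k=k(V)$. For a large universal $C_1$, split the columns into $O(l_n)$ groups of size at most $\max\{1,n/(C_1l_n)\}$. One group has factorization norm at least $c\gamma_2(V)/l_n$. By the determinant bound, it contains an $m\times m$ submatrix $B$ with
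$$|\det B|^{1/m}\ge c\,\gamma_2(V)/l_n^2.$$

Since $B$ is nonsingular, its columns come from distinct points, and its rows come from distinct hypotheses other than $h_0$. Use the common construction with $\beta=\min\{w,c_1/(l_n\sqrt k)\}$, for a small universal $c_1$. Let $\lambda$ give mass $1/2$ to $h_0$ and mass $1/(2m)$ to each row of $B$.

We record three events, with probabilities computed under $P_0$ and $Q_0$.

1. By (8) and a union bound, all $L_h$ lie in $[1/2,2]$ with probability at least $0.99$. The same holds for the $L_h'$.
2. All $N_j$ are at least $n/(2m)$ with probability at least $0.99$. This is automatic if $m=1$, and follows from Chernoff's bound otherwise.
3. Put $r=|\det B|^{1/m}/(40e)$. The set $\{z:\|Bz\|_1\le mr\}$ has volume $(2mr)^m/(m!\,|\det B|)\le20^{-m}$. Given event 2, the density of $\xi'$ modulo $\mathbb Z^m$ is at most $2^m$, by (6). So with conditional probability at least $0.9$, we have $\|B(z-\xi')\|_1>mr$ for every $z\in\mathbb Z^m$.

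By (8), the mixtures $P_\lambda$ and $Q_\lambda$ are within total variation $Cc_1$ of $P_0$ and $Q_0$. Under any coupling of the mixtures, all these events therefore hold together with probability at least $1/2$.

When they do, the two posteriors $\pi,\pi'$ each give $h_0$ mass at least $1/3$. Since $L_h/m=\pi(h)/\pi(h_0)$, and likewise for $L'_h$,
$$9\|\pi-\pi'\|_1\ge\frac1m\sum_h|L_h-L'_h|\ge\frac1{2m}\sum_h|\log L_h-\log L'_h|=\frac\beta m\|B(\xi-\xi')\|_1\ge\beta r.$$
Hence $D_\lambda(\mathsf C,\mathsf R)\ge c\,l_n^{-3}\gamma_2(V)\min\{w,k^{-1/2}\}$. Take the supremum over $V$.

**Upper bound.** Fix a finite subclass and admissible $\mu,\rho$. Put $r(h,h')=\nu\{h\ne h'\}$. In both $\mathsf C$ and $\mathsf R$, the Kullback–Leibler divergence between $h$ and $h'$ equals $2r(h,h')$. For $n=1$, both experiments are therefore within $Cw$ of an uninformative one. So assume $n\ge2$.

*Passing to a net.* Replace each $h$ by a net point $\bar h$ with $\mu\{h\ne\bar h\}\le1/n$. This changes each law by at most $Cw$ in total variation. By Lemma 3, it changes $D$ by at most $Cw\le C\kappa$.

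Hypotheses with the same net point now keep their prior proportions in every posterior. Merging them does not change $\ell^1$ distances between posteriors. We may thus assume that the class has at most $(30n)^d$ members. Put $R^2=C_2\,d\,l_n$, for a large universal $C_2$.

*Comparison on a ball.* Split each sample into two parts of sizes $n_1,n_2\ge n/3$, so that $\mathsf C=\mathsf C_1\otimes\mathsf C_2$ and $\mathsf R=\mathsf R_1\otimes\mathsf R_2$. Restrict to a ball $\{h:r(h,h_0)\le R^2\}$. Apply Proposition 7 to $\mathsf C_j$ and $\mathsf R_j$ as in the proof of Theorem 5, now with $\theta_\circ=\theta_{h_0}$. Both are compared with the Gaussian shift with means $h\in L^2(n_j\nu/n)$.

In either case $V_0$ is a disagreement matrix whose $i$th column has been multiplied by $\pm2b_i$, where $0\le b_i\le2w$. Let $R_*$ be its largest row norm. Each squared row norm is a sum of independent bounded nonnegative terms with total mean at most $CR^2$. Its exponential therefore has mean at most $e^{CR^2}$. Since there are at most $(30n)^d$ rows, $\mathbb ER_*^2\le CR^2$.

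Consider the columns with $b/2<b_i\le b$, for some $b\le2w$. A row has at most $R_*^2/b^2$ nonzero entries among them. By Definition 13, these columns have factorization norm at most
$$2b\,\kappa\max\{1/w,R_*/b\}\le C\kappa(1+R_*).$$
The columns with $b_i\le2w/n$ have factorization norm at most $4w\le4\kappa$. Summing over $O(l_n)$ dyadic ranges gives $\mathbb E\gamma_2(V_0)^2\le C\kappa^2R^2l_n^2$.

Given the inputs, $\max_i\tau_i$ has mean at most $Cl_n$. So on every such ball, Proposition 7 gives
$$D(\mathsf C_j,\mathsf R_j)\le C\kappa R\,l_n^{3/2}\le C\sqrt d\,l_n^2\,\kappa.\tag{10}$$

*Localization.* The Hellinger affinities between $h$ and $h'$ for one observation of $\mathsf C$ and of $\mathsf R$ are
$$1-\int_{h\ne h'}\Big(1-\frac1{\cosh\beta}\Big)d\mu\qquad\text{and}\qquad1-\big(1-e^{-1/(2\sigma^2)}\big)\frac{r(h,h')}{\nu(X)}.$$
Both are at most $1-c\,r(h,h')/n$. Under $h$, a maximum likelihood estimate $\hat h$ computed from any one of the four parts therefore equals $h'$ with probability at most $e^{-cr(h,h')}$.

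For large $C_2$, a union bound gives $\Pr(r(h,\hat h)>R^2)\le1/n$. If $w\le1/n$, this probability is zero, because $\nu(X)\le R^2$. In all cases it is at most $w$.

Fix a prior $\lambda$, and let $\lambda'$ be the posterior after $\mathsf C_1$. By convexity of the Wasserstein distance,
$$D_\lambda(\mathsf C_1\otimes\mathsf C_2,\ \mathsf C_1\otimes\mathsf R_2)\le\mathbb E\,D_{\lambda'}(\mathsf C_2,\mathsf R_2).$$
Condition $\lambda'$ on the ball around the estimate $\hat h$ computed from $\mathsf C_1$. By Lemma 3, this changes $D_{\lambda'}$ by at most $12$ times the discarded mass. If all the mass is discarded, use $D_{\lambda'}\le2$ instead. The discarded mass has mean at most $w\le\kappa$. By (10), the display is at most $C\sqrt d\,l_n^2\kappa$.

Repeat the argument with $\mathsf R_2$ supplying the estimate, to replace $\mathsf C_1$ by $\mathsf R_1$. The triangle inequality gives the upper bound.

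**The Le Cam distance.** If $\kappa$ decays polynomially, so does $\Delta_H\le D_H$. Conversely, the lower bound above uses at most $n+1$ hypotheses. Theorem 4 then gives
$$c\,l_n^{-3}\kappa\le C\sqrt{\Delta_H\log\big(e(n+1)/\Delta_H\big)}.$$
So polynomial decay of $\Delta_H$ forces polynomial decay of $\kappa$. ∎
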